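\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{\pm1\}^d}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\pred}{\mathsf{Pred}}
\newcommand{\exc}{\mathsf{Excess}}
\newcommand{\rec}{\mathsf{Rec}}
\newcommand{\info}{\mathsf{Info}}
\newcommand{\cost}{\mathsf{Cost}}
\newcommand{\icost}{\overline{\mathsf{Cost}}}
\newcommand{\far}{\mathsf{Far}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ham}{\operatorname{Ham}}
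\newcommand{\op}{\mathrm{op}}
\newcommand{\fh}{\widehat f}
\newcommand{\fb}{\bar f}
\newcommand{\Th}{\widehat\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large The Cost of Forgetting: Optimal Predictors Contain Their\\[2pt]
Training Inputs in High Dimensional Regression}\\[10pt]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
An optimal linear predictor in overparameterized regression must nearly fit its
training labels. We prove that optimality can force a predictor of any form to
contain its training \emph{inputs}. We study linear and inner product kernel
regression with $n$ uniform inputs in $\{\pm1\}^d$, $m$ responses and a Gaussian
prior. Suppose that $m/d\to\infty$ and that $n$ is proportional to $d^k$, with
$\lim d/n>1$ if $k=1$. Then every predictor with vanishing excess risk determines
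all but a vanishing fraction of the bits of the training inputs, up to their order
and signs. There is also a sharp threshold $\Delta>0$, given by a variance under the
Marchenko--Pastur law. A predictor independent of the inputs attains excess risk
$\Delta$, and any smaller excess risk requires $\Omega(nd)$ bits about them. For few
responses, including one, we find the exact trade-off between excess risk and
reconstruction, which lives on a polynomially small scale. A converse valid for every
prior shows that $\Omega(d)$ responses are needed for forgetting to have a constant cost.
\end{abstract}

\section{Introduction}

Trained models often give back their training data. Text can be extracted from
language models~\cite{Carlini21}, and images from the weights of
classifiers~\cite{Haim22}. If this is a defect of current algorithms, better
algorithms will remove it. If it is a price of accuracy, they will not.
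Feldman~\cite{Feldman20} and Brown et al.~\cite{Brown21} showed that memorization is
such a price in tasks built from many rare subpopulations. Cheng, Duchi and
Kuditipudi~\cite{CDK22} asked whether the same is true in ordinary regression. They
proved that in the overparameterized linear model with noise variance $\sigma^2$, an
optimal linear predictor must have training error $O(\sigma^4)$.

Training error, however, says little about what a predictor discloses. It concerns
only the labels. Once nonlinear predictors are allowed, it can be changed at will by
editing $n$ function values, at a negligible cost in risk. The privacy concerns that
motivate~\cite{CDK22} are about the examples themselves. We therefore keep the
Bayesian setting and the constrained formulation of that paper, and change the
constraint:
\begin{equation}\label{eq:intro}
  \mathop{\textup{minimize}}_{\fh}~~\pred(\fh)
  \qquad\textup{subject to}\qquad \rec(\fh)\le r .
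\end{equation}
Here $\fh$ ranges over all randomized learners, with no restriction on the function
they output. The quantity $\rec(\fh)\in[0,1]$ measures how much of the design matrix
can be recovered by someone who sees $\fh$ and nothing else. Our inputs are uniform on
the cube and independent of the target. There are no clusters and no long tail, and
the inputs alone carry no information about the task.

The answer to problem~\eqref{eq:intro} is governed by the number $m$ of responses
relative to the input dimension $d$. If $m/d\to\infty$ and $n\asymp d^k$ (with
$\lim d/n>1$ when $k=1$), hiding any fixed part of the training inputs costs a
constant amount of risk (Theorem~\ref{thm:many}). For $k\ge2$ this covers $m$ far
smaller than $n$. We compute the exact cost of revealing nothing, and show that every
improvement on it reveals a constant fraction of the entropy of the design. For
example, take the linear model of~\cite{CDK22} with $\pm1$ features, many responses
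and $d/n\to\gamma>1$, and let the noise tend to zero. The null risk is $1$ and the
Bayes risk is $1-\gamma^{-1}$. The best risk of a learner that retains $o(nd)$ bits
about the design is
\[
  1-\gamma^{-2}.
\]
So for large $\gamma$, almost everything that can be learned requires memorization.
By comparison, the cost of not fitting below the noise level in~\cite{CDK22} vanishes
in this limit.

With few responses, we solve problem~\eqref{eq:intro} asymptotically for every $r$
(Theorem~\ref{thm:few}). The cost of forgetting is now polynomially small in $d$. This
is unavoidable: for every prior, $O(m/\delta)$ bits per example suffice for excess
risk $\delta$ (Theorem~\ref{thm:converse}).

Our reconstruction proofs use the simplest attack, which draws a second data set
$X'$ from the posterior given $\fh$. If $\fh$ is accurate, the two data sets have
nearly the same Bayes predictor. The difficulty is that the learner controls the joint
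law of $X$ and $X'$. We show that under \emph{every} coupling, two data sets with
nearly the same Bayes predictor must nearly share their points.

\subsection{Related work}

The closest work is that of Brown et al.~\cite{Brown21}. They construct next-symbol
and cluster labeling tasks in which an accurate learner must encode almost all of a
constant fraction of its examples, namely those that are alone in their
subpopulation. Feldman, Kornowski and Lyu~\cite{FKL25} and Feldman, Lyu and
Talwar~\cite{FLT26} use strong data processing inequalities to lower bound the
retained information in cluster classification, mean estimation, selection and
principal component analysis. Attias et al.~\cite{Attias24} prove that membership
inference is unavoidable in stochastic convex optimization. Levi and
Dagan~\cite{LD26} strengthen this to efficient reconstruction of $\Omega(n)$ examples,
for an attacker who designs the data distribution and knows its parameter, in
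dimension a large power of $n$. We consider standard regression models, give the
attacker no side information, recover almost all the inputs, and obtain exact
constants. Within regression, Cheng and Barber~\cite{CB26} extend~\cite{CDK22} to
general priors, and Ghosh and Belkin~\cite{GB22} bound the cost of fitting. Both
measure memorization by training error.

Another line of work attacks particular algorithms, such as infinitely wide
networks~\cite{Loo24} and kernel methods~\cite{Barzilai25}. Iurada et
al.~\cite{Iurada25} show that, for $n=O(d)$ and $p\gg nd\log^2d$ random features, any
input whose feature vector lies in the span of the training features is close to a
training input. The count $nd$ also appears in Theorem~\ref{thm:few}, and
Lemma~\ref{lem:nearfar} plays the role of one of their estimates for polynomially
large $n$. These results leave open whether a different, equally accurate predictor
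could hide the data.

We borrow several ideas. The decomposition of inner product kernels by degree, and the
resulting risk limits, are due to Ghorbani et al.~\cite{GMMM21} and, for
$n\asymp d^k$, Misiakiewicz~\cite{Mis22}, among others. That the best predictor
independent of a given variable is a Wasserstein barycenter is known from fair
regression~\cite{Chzhen20,LeGouic20}, and this idea underlies our threshold. Posterior
replicas are standard in Bayesian inference~\cite{Barbier19}. Lemma~\ref{lem:span} is
a robust form of a theorem of Odlyzko~\cite{Odlyzko88}, proved by the method of
Rudelson and Vershynin~\cite{RV08}.

\section{Problem formulation}

For $x,z\in\cube$ let $\rho(x,z)=x^\top z/d$. We observe
\[
  y_i=f(x_i)+w_i\in\R^m,\qquad i=1,\dots,n,
\]
and collect the inputs and responses as the rows of matrices $X$ and $Y$.

\begin{assumption}[Uniform design and Gaussian prior]\label{a:model}
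The $x_i$ are uniform on $\cube$, and $w_i\sim\normal(0,\sigma^2I_m)$ with $\sigma>0$
fixed. Each of the $m$ coordinates of $f$ is a centered Gaussian process with covariance
\[
  K(x,z)=\sum_{j\ge0}a_j\,\rho(x,z)^j,\qquad a_j\ge0,\quad \sum_ja_j=1,
\]
where the $a_j$ are fixed. All these objects are independent.
\end{assumption}

\noindent
The case $a_1=1$ is the isotropic linear model of~\cite{CDK22}, with $\pm1$ features
and $m$ responses.

A \emph{learner} is a randomized map from $(X,Y)$ to a function $\fh:\cube\to\R^m$.
Write $|\cdot|$ for the Euclidean norm. For functions, let
$\|g\|^2=\frac1m\E_x|g(x)|^2$ with $x$ uniform, and let $\ip{\cdot}{\cdot}$ be the
associated inner product. The risk $\pred(\fh)=\E\|\fh-f\|^2$ is minimized by the
posterior mean
\begin{equation}\label{eq:bayes}
  \fb=\sum_{i=1}^n\alpha_iK(x_i,\cdot),\qquad
  A=[\alpha_1\cdots\alpha_n]^\top=QY,\qquad Q=(\mathbf K+\sigma^2I)^{-1},
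\end{equation}
where $\mathbf K=(K(x_i,x_j))_{i,j}$. Given $X$, the columns of $A$ are independent
$\normal(0,Q)$ vectors. The excess risk is
\[
  \exc(\fh):=\pred(\fh)-\pred(\fb)=\E\|\fh-\fb\|^2 .
\]

An \emph{attack} is a randomized map from $\fh$ to a list $z_1,\dots,z_n\in\cube$. It
may depend on the model and the learning algorithm, but it sees neither $f$ nor any of
the data. With mutual information $\MI$ and entropy $\Ent$ measured in bits, define
\[
  \rec(\fh):=\sup_{\text{attacks}}\E\Big[\frac1n\sum_{i=1}^n\max_{j\le n}|\rho(x_i,z_j)|\Big],
  \qquad
  \info(\fh):=\frac{\MI(\fh;X)}{nd}.
\]
Both lie in $[0,1]$. An attack with score $r$ gets a fraction $(1-r)/2$ of the input
bits wrong on average, once each $x_i$ is compared with the best $\pm z_j$. The sign
must be allowed, since in the linear model $(x_i,y_i)$ and $(-x_i,-y_i)$ give the same
$\fb$. Naming the best index and sign takes $\log_2(2n)$ bits per example. Fano's
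inequality for each input bit and concavity of the binary entropy $h$ then give
\begin{equation}\label{eq:fano}
  \info(\fh)\ge1-h\Big(\frac{1-\rec(\fh)}2\Big)-\frac{\log_2(2n)}d .
\end{equation}
As $X$ is independent of $f$, the excess memorization $\MI(\fh;X,Y\mid f)$
of~\cite{Brown21} is at least $\MI(\fh;X)$. So our lower bounds apply to it too.

The \emph{cost of forgetting} comes in two versions:
\[
  \cost(r):=\inf\{\exc(\fh):\rec(\fh)\le r\},\qquad
  \icost(r):=\inf\{\exc(\fh):\info(\fh)\le r\}.
\]
We study them as $d\to\infty$ in two regimes. Let $N_j=\binom dj$.

\begin{assumption}[Many responses]\label{a:many}
For an integer $k\ge1$ with $a_k>0$, we have $N_k/n\to\gamma\in(0,\infty)$. Moreover
$m/d\to\infty$. We set $s^2=\sigma^2+\sum_{j>k}a_j$.
\end{assumption}

\begin{assumption}[Few responses]\label{a:few}
We have $n=d^{\kappa+o(1)}$ and $m=d^{\mu+o(1)}$, where $0\le\mu<1$, $\kappa>1+\mu$,
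and neither $\kappa$ nor $\kappa-\mu$ is an integer. For
$k=\lceil\kappa-\mu\rceil+1\ge3$ we have $a_k>0$. We set
$s^2=\sigma^2+\sum_{j>\kappa}a_j$.
\end{assumption}

\noindent
In both regimes we write $N=N_k$. Constants $C$ may change from line to line. They,
and all $o(\cdot)$ terms, are independent of the learner.

\section{Main results}

\subsection{Many responses}

For $J\subset\{1,\dots,d\}$ let $\chi_J(x)=\prod_{l\in J}x_l$. Define
\[
  \phi_j(x)=N_j^{-1/2}(\chi_J(x))_{|J|=j},\qquad P_j(x,z)=\phi_j(x)^\top\phi_j(z).
\]
Let $\Phi_j$ have rows $\phi_j(x_i)^\top$, and put $\Phi=\Phi_k$ and $S=\Phi^\top\Phi$.
For a function $g$ on the cube, $g_j$ denotes its Fourier part of degree $j$.

Under Assumption~\ref{a:many}, the Bayes predictor learns the degrees below $k$
completely and treats those above $k$ as noise. In degree $k$, an eigendirection of
$S$ with eigenvalue $\lambda$ has a fraction
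\[
  \psi(\lambda)=\frac{a_k\lambda}{a_k\lambda+s^2}
\]
of its variance explained. The spectral distribution of $S$ converges to the
Marchenko--Pastur law
\begin{equation}\label{eq:mp}
  dH(\lambda)=(1-\gamma^{-1})_+\,\delta_0(d\lambda)
  +\frac{\sqrt{(\lambda_+-\lambda)_+(\lambda-\lambda_-)_+}}{2\pi\lambda}\,d\lambda,
  \qquad\lambda_\pm=(1\pm\gamma^{-1/2})^2 .
\end{equation}
The standardized degree $k$ coefficients of $\fb$ are close to $\psi(S)^{1/2}G$, where
$G$ is a Gaussian matrix independent of $X$. A learner can thus erase $X$ by replacing
$\psi(S)^{1/2}$ with a multiple of the identity. The best multiple costs
\begin{equation}\label{eq:delta}
  \Delta:=a_k\bigg[\int\psi\,dH-\Big(\int\sqrt\psi\,dH\Big)^2\bigg]>0 .
\end{equation}
Our main theorem shows that nothing does better, and describes what happens below
$\Delta$. We prove it in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:many}
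Let Assumptions~\ref{a:model} and~\ref{a:many} hold. Then as $d\to\infty$,
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textup{(\textbf{no memorization at the threshold})} there is a learner whose
output is independent of $X$ and satisfies $\exc(\fh)\to\Delta$.
\item \textup{(\textbf{memorization below the threshold})} for every $r\ge0$,
\[
  \liminf\icost(r)\ge\Delta-Cr^{1/4}.
\]
\item \textup{(\textbf{necessity of reconstruction})} if $k\ge2$, or if $k=1$ and
$\gamma>1$, then $\liminf\cost(r)>0$ for every $r\in(0,1)$. Hence every sequence of
learners with $\exc(\fh)\to0$ has
\[
  \rec(\fh)\to1\qquad\text{and}\qquad\MI(\fh;X)=(1-o(1))\,nd .
\]
For $k\ge2$ we have $\liminf\cost(r)\ge(1-r)^{10}/C$.
\item \textup{(\textbf{cost of forgetting})} if $k\ge2$ and $\gamma\ge1$, then for
every $r\in(0,1)$,
\[
  \limsup\bigg|\frac{\gamma(a_k+s^2)}{a_k^2}\,\cost(r)-(1-r)\bigg|\le\frac{C_0}{\sqrt\gamma}.
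\]
\end{enumerate}
Here $C$ depends only on $(k,\gamma,a_k,s)$, and $C_0$ only on $(a_k,s)$.
\end{theorem}

Parts (i) and (ii) give a sharp transition. Above $\Delta$ the learner need retain no
information about $X$, and below $\Delta$ it must retain $\Omega(nd)$ bits. In the
linear model with $\gamma>1$, as $\sigma\to0$ both integrals in~\eqref{eq:delta} tend
to $\gamma^{-1}$. So $\Delta\to\gamma^{-1}-\gamma^{-2}$, which is the example in the
introduction.

Part (iii) says that near the Bayes risk the retained information is the design
itself. It applies to neural networks, ensembles and distilled models alike, because
the predictor is unrestricted. For $k\ge2$ it holds at every noise level and every
aspect ratio, even when there are more samples than degree $k$ features.

In part (iv), $a_k^2/(\gamma(a_k+s^2))$ is, to first order, all that the Bayes
predictor gains in degree $k$. So a learner that achieves a fraction $r$ of this gain
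has reconstruction score at least about $r$. The matching learner simply discards a
fraction $1-r$ of the sample. For large $\gamma$, no way of protecting the inputs is
appreciably better than not using them.

\subsection{Few responses}

Under Assumption~\ref{a:few}, $k$ is the first degree at which the number $mN_k$ of
Fourier coefficients exceeds the number $nd$ of input bits. The Bayes predictor gains
only about
\[
  \delta_d:=\frac{a_k^2\,n}{s^2N_k}
\]
from this degree, and that gain is what disclosure buys. Let $W\sim\chi^2_m/m$, and
define its Lorenz curve by $\Lambda_m(t)=\E[W\ind\{W\le u\}]$, where $\P(W\le u)=t$.
The proof of the next theorem is in Appendix~\ref{app:few}.

\begin{theorem}\label{thm:few}
Let Assumptions~\ref{a:model} and~\ref{a:few} hold. Then for every $r\in(0,1)$,
\[
  \cost(r)=\delta_d\,\big(\Lambda_m(1-r)+o(1)\big).
\]
\end{theorem}

Thus excess risk $o(\delta_d)$ forces $\rec\to1$ even for a scalar response, while
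excess risk $(1+o(1))\delta_d$ is compatible with $\rec\to0$. An optimal learner
discloses the examples with the largest standardized residuals and hides the rest. For
$m=1$, hiding half of the examples costs about $0.07\,\delta_d$. As $m\to\infty$ the
curve becomes the line $1-r$ of Theorem~\ref{thm:many}(iv).

The reconstruction bounds in both theorems use only the degree $k$ error
$\E\|\fh_k-\fb_k\|^2$. Empirical Fourier coefficients from $q$ uniform queries estimate
$\fh_k$ with mean squared error at most $N\,\E\|\fh\|^2/q$. Applying the proofs to this
estimate shows that $d^{k+3}$ black-box queries suffice for the attacks.

\subsection{A converse for arbitrary priors}

One might hope that another prior would make forgetting expensive for a scalar
response. The following observation, proved in Appendix~\ref{app:converse}, rules this
out.

\begin{theorem}\label{thm:converse}
Replace the prior in Assumption~\ref{a:model} by any prior with $\E\|f\|^2\le1$. For
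every integer $L\ge1$ there is a learner with
\[
  \exc(\fh)\le\frac1L,\qquad \MI(\fh;X,Y)\le\frac{Lnm}2\log_2(1+\sigma^{-2}).
\]
\end{theorem}

If $m=o(d)$ and $\log n=o(d)$, then letting $L\to\infty$ slowly gives $\exc\to0$,
$\info\to0$ and, by~\eqref{eq:fano}, $\rec\to0$. So $m\asymp d$ is the true boundary
for Theorem~\ref{thm:many}. More precisely, $\cost(r)=O(m/d)$ for every prior. The
exponent cannot be improved, since $\delta_d=(m/d)\,d^{-\epsilon+o(1)}$ when
$\kappa-\mu$ is $\epsilon$ below an integer.

\section{Proof of Theorem~\ref{thm:many}}\label{sec:proof}

\subsection{Reduction to a comparison of two designs}

We state five lemmas and defer their proofs to Appendix~\ref{app:lemmas}. The standard
results (R1)--(R5) that we use are stated in Appendix~\ref{app:standard}. We write
$\|\cdot\|_*$ for the nuclear norm and $\ham$ for Hamming distance, and we set
\[
  \tau=d^{-2/5}.
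\]

\begin{lemma}\label{lem:kernel}
We have $K=\sum_{j=0}^db_jP_j$, where $b_j\ge0$, $\sum_jb_j=1$ and $b_j\to a_j$ for each
fixed $j$. For each fixed $k\ge1$, uniformly in $x,z\in\cube$ and with $\rho=\rho(x,z)$,
\begin{enumerate}[label=(\alph*),leftmargin=2.2em,itemsep=0pt]
\item $\sum_{j>k}b_j/N_j=O(d^{-k-1})$;
\item $P_k(x,z)=\rho^k+o(\max\{|\rho|,\tau\}^k)$;
\item $|\phi_k(x)-\phi_k(z)|^2\le4k\ham(x,z)/d$.
\end{enumerate}
\end{lemma}

Orthogonality of characters gives
\begin{equation}\label{eq:orth}
  \E_z[P_j(x,z)P_l(x',z)]=\ind\{j=l\}\,P_j(x,x')/N_j .
\end{equation}
Let $\Xi$ be the off-diagonal part of $\sum_{j>k}b_j\Phi_j\Phi_j^\top$, and let
$s_d^2=\sigma^2+\sum_{j>k}b_j$. By~\eqref{eq:orth} and Lemma~\ref{lem:kernel}(a),
\begin{equation}\label{eq:split}
  \mathbf K+\sigma^2I=\sum_{j\le k}b_j\Phi_j\Phi_j^\top+s_d^2I+\Xi,\qquad
  s_d^2I+\Xi\succeq\sigma^2I,\qquad \E\|\Xi\|_F^2=O\Big(\frac{n^2}{d^{k+1}}\Big).
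\end{equation}
Since $Q\preceq\sigma^{-2}I$, we also have
\begin{equation}\label{eq:tail}
  \E\|\fb_j\|^2=\frac{b_j^2}{N_j}\E\Tr(Q\Phi_j\Phi_j^\top),\qquad
  \sum_{j>k}\E\|\fb_j\|^2=O\Big(\frac n{d^{k+1}}\Big).
\end{equation}
Finally, \eqref{eq:orth} gives $\Tr S=n$ and
\begin{equation}\label{eq:moments}
  \E\Tr S^2=n+\frac{n(n-1)}N,\qquad
  \E\Tr S^3=n+\frac{3n(n-1)}N+\frac{n(n-1)(n-2)}{N^2}.
\end{equation}

We identify a matrix $\Theta\in\R^{N\times m}$ with the function $\Theta^\top\phi_k$, so
that $\ip{\Theta}{\Theta'}=\Tr(\Theta^\top\Theta')/(mN)$. Let
$\bar\Theta=\fb_k/\sqrt{b_k}$ and $\Th=\fh_k/\sqrt{b_k}$. Given $X$, the columns of
$\bar\Theta$ are independent $\normal(0,\Gamma)$ vectors, where $\Gamma=b_k\Phi^\top Q\Phi$.
Whitening them and adding fresh noise on the kernel of $\Gamma$, we may write
$\bar\Theta=\Gamma^{1/2}G$ with $G$ a standard Gaussian matrix independent of $X$. Put
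\[
  R=\psi(S)^{1/2},\qquad c=\int\sqrt\psi\,dH,
\]
and note that $0\preceq R\preceq I$.

\begin{lemma}\label{lem:root}
Under Assumption~\ref{a:many}, $\E\|\Gamma^{1/2}-R\|_F^2=o(N)$. Moreover
$\E\Tr R^2/N\to\int\psi\,dH$, and $\E R=c_dI$ with $c_d\to c$.
\end{lemma}

The next lemma is the only place where we need many responses.

\begin{lemma}\label{lem:uniform}
Let Assumption~\ref{a:many} hold. Let $B$ be a symmetric $N\times N$ matrix with
$\|B\|_\op\le1$ that is a function of two designs in $\{\pm1\}^{n\times d}$. Then,
however these designs depend on the standard Gaussian matrix $G$,
\[
  \E\big|\ip G{BG}-\Tr B/N\big|\le C\sqrt{d/m}=o(1).
\]
\end{lemma}

The last two lemmas hold for all $x\in\cube$ at once. They therefore apply to the
points of a second design, whatever its dependence on the first. Call $j$ \emph{near}
$x$ if $|\rho(x,x_j)|>\tau$, and \emph{far} otherwise. Define
\[
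  \rho_*(x)=\max_j|\rho(x,x_j)|,\qquad
  \far(X)=\max_x\sum_{j\text{ far}}P_k(x,x_j)^2 .
\]

\begin{lemma}\label{lem:nearfar}
Let $n\le d^{O(1)}$. With probability at least $1-e^{-\sqrt d}$ for large $d$, every $x$
satisfies $\sum_{j\text{ near}}\rho(x,x_j)^2\le1+o(1)$. Moreover
\[
  \E\far(X)\le\Big(\sqrt{n/N}+C\sqrt{d\tau^{2k}}\Big)^2 .
\]
\end{lemma}

\noindent
By Lemma~\ref{lem:kernel}(b), on the event of this lemma every $x$ satisfies
\begin{align}
  \sum_jP_k(x,x_j)^2&\le\far(X)+(1+o(1))\,\rho_*(x)^2 &&\text{if }k\ge2,\label{eq:near2}\\
  \sum_{j\text{ near}}|P_k(x,x_j)|&\le(1+o(1))\,\rho_*(x)&&\text{if }k\ge3.\label{eq:near3}
\end{align}
We use these bounds only for quantities with polynomially bounded second moments. The
failure event then contributes $o(1)$, and we do not mention it again.

\begin{lemma}\label{lem:span}
Let $d/n\to\gamma>1$ and $\eta\in(0,1)$. There is $\epsilon>0$ such that, with
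probability tending to one, every $x\in\cube$ within distance $\epsilon\sqrt d$ of the
row span of $X$ has $\rho_*(x)\ge1-\eta$.
\end{lemma}

\subsection{Main proof of Theorem~\ref{thm:many}}

\paragraph{Part I: No memorization at the threshold.}
We treat each response separately. Its Fourier coefficient at $J$ is
$\sqrt{\lambda_J}\,\theta_J$, where $\lambda_J=b_{|J|}/N_{|J|}$ and the $\theta_J$ are
independent standard Gaussians. Consider the sets $J$ with $|J|\le k$ and $\lambda_J>0$.
Given $X$, the posterior mean of $(\theta_J)$ is $\normal(0,\Sigma)$, where
$0\preceq\Sigma\preceq I$ and the degree $k$ block of $\Sigma$ is $\Gamma$. As above, the
learner can write this posterior mean as $\Sigma^{1/2}g$, with $g$ standard Gaussian and
independent of $X$. It outputs
\[
  \sum_{|J|<k}\sqrt{\lambda_J}\,g_J\chi_J+c\sum_{|J|=k}\sqrt{\lambda_J}\,g_J\chi_J .
\]
The responses are independent given $X$, so $\fh$ is independent of $X$.

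We bound the excess risk degree by degree. Since $(1-\sqrt t)^2\le1-t$ on $[0,1]$, a set
$J$ with $|J|<k$ contributes
\[
  \lambda_J\E\big[(I-\Sigma^{1/2})^2\big]_{JJ}\le\lambda_J\E[I-\Sigma]_{JJ}\le\frac{1+\sigma^2}n .
\]
The middle term is the Bayes risk for this coefficient, and the last step compares it
with the estimator $\frac1n\sum_iy_i\chi_J(x_i)$. There are $O(d^{k-1})=o(n)$ such sets.
The degrees above $k$ contribute $o(1)$ by~\eqref{eq:tail}. Degree $k$ contributes
\[
  \frac{b_k}N\,\E\Big[\Tr\Gamma-2c\sum_{|J|=k}(\Sigma^{1/2})_{JJ}+c^2N\Big].
\]
The inner sum is at least $\Tr\Sigma^{1/2}-o(N)$, and $\Tr\Sigma^{1/2}\ge\Tr\Gamma^{1/2}$
by interlacing. Lemma~\ref{lem:root} now gives $\limsup\exc(\fh)\le\Delta$. Part II with
$r=0$ gives the matching lower bound. The same accounting shows that
\begin{equation}\label{eq:bayesrisk}
  \pred(\fb)\to\sum_{j\ge k}a_j-a_k\int\psi\,dH .
\end{equation}

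For the lower bounds below, fix any learner with $\exc(\fh)\le1$. By Lemma~\ref{lem:root},
\begin{equation}\label{eq:e}
  e:=\big(\E\|\Th-RG\|^2\big)^{1/2}\qquad\text{satisfies}\qquad a_ke^2\le\exc(\fh)+o(1).
\end{equation}

\paragraph{Part II: Memorization below the threshold.}
Suppose $\info(\fh)\le r$. Apply Marton's inequality (R3) to the law of $X$ given $\fh$,
and average. This yields a uniform design $\tilde X$, independent of $\fh$, with
$\E\ham(X,\tilde X)\le nd\sqrt r$. Let $\tilde\Phi,\tilde S,\tilde R$ be its matrices.
The function $u\mapsto\sqrt{\psi(u^2)}$ is Lipschitz, so (R4) and
Lemma~\ref{lem:kernel}(c) give
\[
  \E\|R-\tilde R\|_F^2\le C\,\E\|S^{1/2}-\tilde S^{1/2}\|_F^2
  \le C\,\E\|\Phi-\tilde\Phi\|_F^2\le Cn\sqrt r .
\]
By Lemma~\ref{lem:uniform} with $B=(R-\tilde R)^2$,
\begin{equation}\label{eq:transport}
  \E\|RG-\tilde RG\|^2\le C\sqrt r+o(1).
\end{equation}
Since $\tilde R\succeq0$, we have
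$2\ip\Th{\tilde RG}\le c_d^{-1}\ip\Th{\tilde R\Th}+c_d\ip G{\tilde RG}$. Hence
\[
  \|\Th-\tilde RG\|^2\ge\ip\Th{(I-c_d^{-1}\tilde R)\Th}+\ip G{(\tilde R^2-c_d\tilde R)G}.
\]
The first term has mean zero, because $\tilde R$ is independent of $\Th$ and has mean
$c_dI$. By Lemmas~\ref{lem:uniform} and~\ref{lem:root}, the mean of the second tends to
$\int\psi\,dH-c^2=\Delta/a_k$. The triangle inequality and~\eqref{eq:transport} give
$e\ge\sqrt{\Delta/a_k}-Cr^{1/4}-o(1)$. With~\eqref{eq:e}, this proves (ii).

\paragraph{Part III: Necessity of reconstruction.}
Let $(X',G')$ be a conditionally independent copy of $(X,G)$ given $\fh$, and mark its
matrices with primes. The rows of $X'$ form an attack. So the overlaps
$\rho_i=\max_j|\rho(x_i,x_j')|$ satisfy
\begin{equation}\label{eq:attack}
  \frac1n\sum_i\E\rho_i\le\rec(\fh).
\end{equation}

We first show that $S$ and $S'$ are close. Let $D=\psi(S)-\psi(S')$, so that
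$\|D\|_\op\le1$. Apply Lemma~\ref{lem:uniform} to $RDR$ with $G$, and to $R'DR'$ with
$G'$. Since $\Tr(RDR)-\Tr(R'DR')=\|D\|_F^2$, we get
\begin{align*}
  \frac1N\E\|D\|_F^2&=\E\ip{RG}{DRG}-\E\ip{R'G'}{DR'G'}+o(1)\\
  &\le\E\big[\|RG-R'G'\|\,(\|RG\|+\|R'G'\|)\big]+o(1)\le4e+o(1).
\end{align*}
The last step uses that $RG$ and $R'G'$ are both at root mean square distance $e$ from
$\Th$. For $L\ge1$, $\min\{\lambda,L\}$ is a function of $\psi(\lambda)$ with Lipschitz
constant $1/\psi'(L)\le CL^2$. Also $(\lambda-L)_+^2\le\lambda^3/L$. By (R4)
and~\eqref{eq:moments},
\[
  \E\|S-S'\|_F^2\le CL^4\,\E\|D\|_F^2+Cn/L .
\]
Optimizing over $L$ and using~\eqref{eq:e},
\begin{equation}\label{eq:Sclose}
  \frac1n\E\|S-S'\|_F^2\le C\,\exc(\fh)^{1/10}+o(1).
\end{equation}

Let $k\ge2$. Then $d\tau^{2k}\to0$, so $\E\far(X')\le n/N+o(1)$. Apply~\eqref{eq:near2}
to the design $X'$ at each point $x_i$, and use~\eqref{eq:attack}:
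\[
  \E\Tr(SS')=\E\sum_{i,j}P_k(x_i,x_j')^2\le\frac{n^2}N+n\,\rec(\fh)+o(n).
\]
By~\eqref{eq:moments}, it follows that $\E\|S-S'\|_F^2\ge2n(1-\rec(\fh))-o(n)$.
Comparison with~\eqref{eq:Sclose} gives $1-\rec(\fh)\le C\,\exc(\fh)^{1/10}+o(1)$, as
claimed.

Now let $k=1$ and $\gamma>1$, so that $S=X^\top X/d$. Let $\Pi'$ be the projection onto
the orthogonal complement of the row span of $X'$. As $\Pi'S'=0$,
\[
  \sum_i|\Pi'x_i|^2/d=\Tr\big(\Pi'(S-S')\big)\le\sqrt d\,\|S-S'\|_F .
\]
Fix $\eta$, and take $\epsilon$ from Lemma~\ref{lem:span} for the design $X'$. By
Markov's inequality, \eqref{eq:attack} and~\eqref{eq:Sclose},
\[
  \rec(\fh)\ge1-\eta-C\epsilon^{-2}\exc(\fh)^{1/20}-o(1).
\]
Taking $\eta=(1-r)/2$ shows that $\liminf\cost(r)>0$. In both cases the statement about
$\MI(\fh;X)$ follows from~\eqref{eq:fano}.

\paragraph{Part IV: Cost of forgetting.}
In this part constants depend only on $a_k$ and $s$. Write $R=\sqrt{\psi(1)}\,S^{1/2}+F$.
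The function $\sqrt{\psi(\lambda)/\lambda}$ is bounded and Lipschitz on $[0,\infty)$.
Hence $\|R\|_F^2\le Cn$ and, by~\eqref{eq:moments} and $\gamma\ge1$,
\[
  \E\|F\|_F^2\le C\,\E\Tr\big(S(S-I)^2\big)\le Cn/\gamma
\]
for large $d$. Since $\|S^{1/2}\|_F^2=n$, this implies
\begin{equation}\label{eq:gain}
  \int\psi\,dH=\frac{\psi(1)}\gamma\big(1+O(\gamma^{-1/2})\big).
\end{equation}

Suppose $\rec(\fh)\le r$. The best approximation of $RG$ by a function of $\fh$ is its
conditional mean, so
\begin{equation}\label{eq:condvar}
  e^2\ge\E\|RG\|^2-\E\ip{RG}{R'G'}.
\end{equation}
Let $RR'=UMV^\top$ be a singular value decomposition. Then
\[
  2\ip{RG}{R'G'}\le\ip G{UMU^\top G}+\ip{G'}{VMV^\top G'},
\]
and Lemma~\ref{lem:uniform} gives $\E\ip{RG}{R'G'}\le\E\|RR'\|_*/N+o(1)$. The matrices
$S^{1/2}S'^{1/2}$ and $\Phi\Phi'^\top$ have the same nonzero singular values. As
$\|B_1B_2\|_*\le\|B_1\|_F\|B_2\|_F$, we obtain
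\[
  \E\|RR'\|_*\le\psi(1)\,\E\|\Phi\Phi'^\top\|_*+Cn\gamma^{-1/2}.
\]
The nuclear norm is at most the sum of the norms of the rows. So~\eqref{eq:near2}
and~\eqref{eq:attack} give
\[
  \E\|\Phi\Phi'^\top\|_*\le\sum_i\E\Big[\sqrt{\far(X')}+\rho_i\Big]+o(n)
  \le n\big(\gamma^{-1/2}+r+o(1)\big).
\]
Combining these bounds with~\eqref{eq:e}, \eqref{eq:gain} and~\eqref{eq:condvar},
\[
  \exc(\fh)\ge\frac{a_k\psi(1)}\gamma\big(1-r-C\gamma^{-1/2}\big)-o(1),
  \qquad a_k\psi(1)=\frac{a_k^2}{a_k+s^2}.
\]

For the upper bound, fix $0<r'<r$ and output the posterior mean given the first
$\lfloor r'n\rfloor$ examples. Every other $x_i$ is independent of the attacker's list,
so $\E\max_j|\rho(x_i,z_j)|\le\sqrt{2\log(2n)/d}$. Thus $\rec\le r'+o(1)$.
Apply~\eqref{eq:bayesrisk} and~\eqref{eq:gain} with aspect ratios $\gamma$ and
$\gamma/r'$. The excess risk tends to
$\frac{a_k\psi(1)}\gamma(1-r'+O(\gamma^{-1/2}))$. Letting $r'\uparrow r$ completes the
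proof. \qed

\section{Discussion}

Memorization of whole inputs needs neither long tails nor a distribution chosen by the
attacker. It is forced in standard regression models, and the accuracy at which it is
forced depends on the ratio of output dimension to input dimension. This suggests that
tasks with rich outputs, such as regression onto large embeddings or logit vectors, are
where accuracy and privacy conflict most.

Our results have limits. The attacks use polynomially many queries, but we do not bound
their running time. The proofs use Boolean inputs, and for $k=1$ some such assumption is
needed, because $X^\top X$ does not determine the rows of a Gaussian design. The
learners in our upper bounds protect $X$ only from an attacker without side information,
and we do not claim that they are differentially private. Finally, with many responses
we determine $\cost(r)$ only to first order as $\gamma\to\infty$. We do not know whether,
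for $k\ge2$ and fixed $\gamma$, partial reconstruction begins exactly at the information
threshold $\Delta$.

\appendix

\section{Standard results}\label{app:standard}

\begin{enumerate}[label=(R\arabic*),leftmargin=2.8em]
\item \emph{Marchenko--Pastur law for random tensors}~\cite{BVZ21}. If $k$ is fixed and
$N_k/n\to\gamma$, the empirical spectral distribution of $S$ converges weakly, in
probability, to the law $H$ in~\eqref{eq:mp}.

\item \emph{Singular values.} If $d/n\to\gamma>1$, the extreme singular values of
$X/\sqrt d$ converge in probability to $1\pm\gamma^{-1/2}$~\cite[Ch.~5]{BS10}. An
$L\times d$ matrix of independent uniform signs has operator norm at most
$\sqrt d+C\sqrt L+t$ with probability at least $1-2e^{-t^2/C}$~\cite[Thm.~5.39]{Ver12}.

\item \emph{Marton's inequality}~\cite[Ch.~8]{BLM13}. Any law $\nu$ on $\{\pm1\}^M$ can
be coupled with the uniform law so that the expected Hamming distance is at most
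$\sqrt{M\,\mathrm{KL}(\nu\,\|\,\mathrm{unif})/2}$, with $\mathrm{KL}$ in nats.

\item \emph{Matrix inequalities.} If $g$ is $L$-Lipschitz and $B_1,B_2$ are symmetric,
then $\|g(B_1)-g(B_2)\|_F\le L\|B_1-B_2\|_F$~\cite[Ch.~VII]{Bhatia97}. If
$B_1,B_2\succeq0$, then $\|B_1^{1/2}-B_2^{1/2}\|_F^2\le\|B_1-B_2\|_*$~\cite{PS70}. For
any two matrices of the same shape,
$\|(B_1^\top B_1)^{1/2}-(B_2^\top B_2)^{1/2}\|_F\le\sqrt2\,\|B_1-B_2\|_F$~\cite{AY81}.

\item \emph{Maximal inequality}~\cite[Ch.~2]{BLM13}. Suppose that $Z_1,\dots,Z_M$,
arbitrarily dependent, satisfy $\log\E e^{tZ_l}\le vt^2/(2(1-bt))$ for $0<t<1/b$. Then
\[
  \E\max_lZ_l\le\sqrt{2v\log M}+b\log M .
\]
The hypothesis holds for a centered sum of independent variables in $[0,b]$ whose second
moments sum to at most $v$. For independent standard Gaussians $g_l$, it holds for
$\sum_l\lambda_l(g_l^2-1)$ with $v=2\sum_l\lambda_l^2$ and $b=2\max_l|\lambda_l|$.
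\end{enumerate}

\section{Proofs of the lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:kernel}}

Draw $l$ coordinates uniformly with replacement, and let $J_l$ be the set of those drawn
an odd number of times. Then $\rho(x,z)^l=\E[\chi_{J_l}(x)\chi_{J_l}(z)]$. Given its size,
$J_l$ is uniform. So $K=\sum_jb_jP_j$ with $b_j=\sum_la_l\P(|J_l|=j)$, and $b_j\to a_j$ by
dominated convergence.

For (a), the terms with $k<j<d-k$ sum to at most $1/N_{k+1}$. Let $|J|=j\ge d-k$. Then
\[
  \P(|J_l|=j)/N_j=\P(J_l=J)=\E_z\big[\chi_J(x)\chi_J(z)\rho(x,z)^l\big].
\]
For large $d$ this vanishes if $l<d/2$. Otherwise it is at most
$\E_z|\rho|^{d/2}\le2^{-d/2}+2e^{-d/8}$, by Hoeffding's inequality.

For the other claims, note that $P_j(x,z)$ is the mean of $\chi_J(x)\chi_J(z)$ over a
uniform set $J$ of size $j$. Adding or removing a uniform coordinate gives
\[
  d\rho P_j=(d-j)P_{j+1}+jP_{j-1}.
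\]
Since $P_0=1$, $P_1=\rho$ and $1/d=o(\tau^2)$, claim (b) follows by induction. A uniform
$k$-set meets the coordinates where $x$ and $z$ differ with probability at most
$k\ham(x,z)/d$. So $|\phi_k(x)-\phi_k(z)|^2=2(1-P_k(x,z))\le4k\ham(x,z)/d$, which is
(c). \qed

\subsection{Proof of Lemma~\ref{lem:root}}

With the notation of~\eqref{eq:split}, put
\[
  M_0=b_k\Phi\Phi^\top+s_d^2I,\qquad M_1=M_0+\Xi,\qquad M_2=\mathbf K+\sigma^2I,\qquad
  \Gamma_l=b_k\Phi^\top M_l^{-1}\Phi .
\]
Each $M_l\succeq b_k\Phi\Phi^\top+\sigma^2I$. Therefore $0\preceq\Gamma_l\preceq I$ and
$\|\sqrt{b_k}\,M_l^{-1}\Phi\|_\op\le1/\sigma$. We pass from $\psi(S)$ to
$\Gamma=\Gamma_2$ in three steps.

First, $\Gamma_0=b_kS(b_kS+s_d^2I)^{-1}$, so $\|\Gamma_0-\psi(S)\|_\op\to0$ uniformly in
$X$. Second, $\Gamma_0-\Gamma_1=b_k\Phi^\top M_0^{-1}\Xi M_1^{-1}\Phi$, so
\[
  \E\|\Gamma_0-\Gamma_1\|_*\le\sigma^{-2}\sqrt N\,\E\|\Xi\|_F=o(N).
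\]
Third, $\Gamma_1-\Gamma_2$ has operator norm at most $1$ and rank at most
$\sum_{j<k}N_j=o(N)$. Thus $\E\|\Gamma-\psi(S)\|_*=o(N)$, and (R4) gives the first claim.

Flipping the sign of a column of $X$ preserves its law and conjugates $R$ by a diagonal
sign matrix. For $J\ne J'$, flipping a column in their symmetric difference negates
$R_{JJ'}$. So $\E R$ is diagonal. Permuting columns shows that its diagonal entries are
equal. The two limits follow from (R1). \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

For a fixed $B$, the variable $\Tr(G^\top BG)-m\Tr B$ has the form
$\sum_l\lambda_l(g_l^2-1)$, with $mN$ terms and $|\lambda_l|\le1$. Apply (R5) to both signs
of this variable and to all of the at most $4^{nd}$ values of $B$. The expected maximum is
at most $C(\sqrt{mNnd}+nd)$. Divide by $mN$, and use $n\asymp N$ and $m\ge d$. \qed

\subsection{Proof of Lemma~\ref{lem:nearfar}}

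Let $L=\lceil2/\tau^2\rceil=O(d^{4/5})$. Apply (R2) with $t=d^{9/20}$ to each of the at
most $(n+1)^L$ sets $\mathcal I$ of at most $L$ rows. Since $t^2=d^{9/10}\gg L\log n$, with
the stated probability all the submatrices satisfy
$\|X_{\mathcal I}\|_\op^2\le(1+o(1))d$. Then for every $x$ and every such $\mathcal I$,
\[
  \sum_{j\in\mathcal I}\rho(x,x_j)^2=|X_{\mathcal I}x|^2/d^2\le1+o(1)<L\tau^2 .
\]
So fewer than $L$ indices are near $x$, and we may take $\mathcal I$ to be all of them.

For fixed $x$, the variables $P_k(x,x_j)^2\ind\{j\text{ far}\}$ are independent. They have
mean at most $1/N$ by~\eqref{eq:orth}, and they lie in $[0,4\tau^{2k}]$ by
Lemma~\ref{lem:kernel}(b). The second claim follows from (R5) with $M=2^d$, $b=4\tau^{2k}$
and $v=bn/N$. \qed

\subsection{Proof of Lemma~\ref{lem:span}}

By (R2) there is $b\in(0,1)$ such that, with probability tending to one,
\begin{equation}\label{eq:sv}
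  b\sqrt d\,|v|\le|X^\top v|\le2\sqrt d\,|v|\qquad\text{for all }v\in\R^n .
\end{equation}
Suppose~\eqref{eq:sv} holds and $|X^\top v-x|\le\epsilon\sqrt d$, where $x\in\cube$ and
$\epsilon\le\eta/2$. Then $|v|\le M:=2/b$. If $v$ is within $\eta/4$ of a signed basis
vector $\pm e_j$, then $|x\mp x_j|\le\eta\sqrt d$, and so $\rho_*(x)\ge1-\eta$. Let
$\mathcal V$ be the set of $v$ with $|v|\le M$ that are farther than $\eta/4$ from every
$\pm e_j$. It suffices to show that, with probability tending to one,
\[
  \dist(X^\top v,\cube)>\epsilon\sqrt d\qquad\text{for all }v\in\mathcal V .
\]
For fixed $v$, the coordinates of $X^\top v$ are independent copies of
$\xi_v=\sum_jv_j\xi_j$, where the $\xi_j$ are uniform signs. Write
$\zeta_v=\dist(\xi_v,\{\pm1\})$. For a small $t>0$, let $\mathcal V_1$ be the set of
$v\in\mathcal V$ within $t$ of a vector with at most $tn$ nonzero entries.

\emph{Nearly sparse vectors.} We have
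\[
  \E(\xi_v^2-1)^2=(|v|^2-1)^2+2\Big(|v|^4-\sum_jv_j^4\Big)
  \ge(|v|^2-1)^2+2|v|^2\big(|v|^2-\|v\|_\infty^2\big).
\]
If the right side is small, then $v$ is close to some $\pm e_j$. So on $\mathcal V$ it is
bounded below in terms of $\eta$. Also $\E\xi_v^8\le105M^8$. The Paley--Zygmund inequality
gives $p=p(\eta,M)>0$ with $\P(\zeta_v\ge p)\ge p$ on $\mathcal V$. By the Chernoff bound,
each fixed $v\in\mathcal V$ satisfies $\dist(X^\top v,\cube)\ge\sqrt{p^3d/2}$ with
probability at least $1-e^{-pd/8}$.

The set $\mathcal V_1$ contains a $4t$-net of size at most
$\binom n{\lfloor tn\rfloor}(3M/t)^{tn}$. Fix $t$ so small that this size is at most
$e^{pd/16}$ and $9t<\sqrt{p^3/2}$. A union bound and~\eqref{eq:sv} show that, with
probability tending to one, $\dist(X^\top v,\cube)>t\sqrt d$ on all of $\mathcal V_1$.

\emph{The other vectors.} Let $v\in\mathcal V\setminus\mathcal V_1$. After its
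$\lfloor tn\rfloor$ largest entries are removed, the remainder has norm greater than $t$
and entries at most $M/\sqrt{\lfloor tn\rfloor}$ in absolute value. Condition on the signs
that multiply the removed entries. The Berry--Esseen theorem gives
$\P(\zeta_v\le u)\le C_1(u+n^{-1/2})$ for all $u>0$, where $C_1=C_1(t,M)$. For
$n\ge\epsilon^{-2}$, integration gives $\E\exp(-\zeta_v^2/(3\epsilon)^2)\le C_2\epsilon$,
where $C_2=C_2(t,M)$. By Markov's inequality and independence of the coordinates,
\[
  \P\big(\dist(X^\top v,\cube)\le3\epsilon\sqrt d\big)\le(3C_2\epsilon)^d .
\]
The set $\mathcal V\setminus\mathcal V_1$ contains an $\epsilon$-net of size at most
$(3M/\epsilon)^n$. Since $\gamma>1$, we may fix $\epsilon\le\min\{t,\eta/2\}$ so small that
$(3M/\epsilon)^n(3C_2\epsilon)^d\to0$. A union bound and~\eqref{eq:sv} finish the
proof. \qed

\section{Proof of Theorem~\ref{thm:few}}\label{app:few}

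Assumption~\ref{a:few} implies that each of
\begin{equation}\label{eq:ratios}
  \frac md,\qquad\frac{mN_{k-1}}{nd},\qquad\frac{nd}{mN},\qquad\frac nN
\end{equation}
is at most a negative power of $d$. Apply~\eqref{eq:split} with $\lfloor\kappa\rfloor$ in
place of $k$. The first sum there has rank $o(n)$, and $\E\|\Xi\|_F^2=o(n)$. All the
inverses involved have norm at most $\sigma^{-2}$. As in Lemma~\ref{lem:root}, it follows
that
\begin{equation}\label{eq:Q}
  \E\|Q-s^{-2}I\|_F^2=o(n).
\end{equation}
Let $W_i=|\alpha_i|^2/(mQ_{ii})$. Given $X$, it has the law of $W$. By~\eqref{eq:Q},
\begin{equation}\label{eq:W}
  \E\sum_i\big|\,|\alpha_i|^2/m-s^{-2}W_i\big|=\E\sum_i|Q_{ii}-s^{-2}|=o(n).
\end{equation}
Also $\E\|\Phi\Phi^\top\|_F^2=O(n)$ by~\eqref{eq:moments}. So~\eqref{eq:tail},
\eqref{eq:Q} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:size}
  \E\|\fb_k\|^2=(1+o(1))\,\delta_d,\qquad\sum_{j>k}\E\|\fb_j\|^2=o(\delta_d).
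\end{equation}

\paragraph{Part I: Lower bound.}
Suppose $\rec(\fh)\le r$. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$
given $\fh$, with posterior mean $\fb'$. Define $\rho_i$ as in~\eqref{eq:attack}. As
in~\eqref{eq:condvar}, and by~\eqref{eq:orth},
\begin{equation}\label{eq:replica}
  \exc(\fh)\ge\E\|\fb_k\|^2-\E\ip{\fb_k}{\fb_k'},\qquad
  \ip{\fb_k}{\fb_k'}=\frac{b_k^2}N\sum_{i,j}\frac{\alpha_i^\top\alpha_j'}m\,P_k(x_i,x_j').
\end{equation}
We split the last sum into far pairs, with $|\rho(x_i,x_j')|\le\tau$, and near pairs.

For $x\in\cube$, let $p(x)\in\R^n$ have entries
$P_k(x,x_j')\ind\{|\rho(x,x_j')|\le\tau\}$. Given $X'$, the vector $A'^\top p(x)$ has $m$
independent centered Gaussian coordinates with variance at most $\far(X')/\sigma^2$. By
(R5) and Lemma~\ref{lem:nearfar},
\[
  \frac1m\E\max_x|A'^\top p(x)|^2\le C\,\frac{m+d}m\,\E\far(X')
  \le C\Big(\frac{nd}{mN}+d^2\tau^{2k}\Big)=o(1),
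\]
because $d^2\tau^{2k}\le d^{-2/5}$ for $k\ge3$. The far pairs sum to
$\frac1m\sum_i\alpha_i^\top A'^\top p(x_i)$. Since $\E|\alpha_i|^2\le m/\sigma^2$, the
Cauchy--Schwarz inequality shows that this has mean $o(n)$.

For the near pairs, use $|\alpha_i^\top\alpha_j'|\le(|\alpha_i|^2+|\alpha_j'|^2)/2$ and
the exchangeability of the two data sets. By~\eqref{eq:near3} and~\eqref{eq:W}, the mean
of their sum is at most
\[
  \E\sum_i\frac{|\alpha_i|^2}m\sum_{j\text{ near }x_i}|P_k(x_i,x_j')|
  \le\frac1{s^2}\sum_i\E[W_i\rho_i]+o(n).
\]
Choose $u$ with $\P(W>u)=r$. As $0\le\rho_i\le1$, we have
$W_i\rho_i\le u\rho_i+(W_i-u)_+$. Hence, by~\eqref{eq:attack},
\[
  \frac1n\sum_i\E[W_i\rho_i]\le ur+\E(W-u)_+=1-\Lambda_m(1-r).
\]
With~\eqref{eq:size} and~\eqref{eq:replica}, this gives
$\exc(\fh)\ge\delta_d(\Lambda_m(1-r)-o(1))$.

\paragraph{Part II: Upper bound.}
Fix $0<r'<r$, choose $u'$ with $\P(W>u')=r'$, and let $\mathcal I=\{i:W_i>u'\}$. Let
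$[\cdot]$ denote rounding of each coordinate, or of each Fourier coefficient, to the
nearest multiple of $d^{-2k}$. The learner outputs
\[
  \fh=\sum_{j<k}[\fb_j]+b_k\sum_{i\in\mathcal I}[\alpha_i]\,P_k(x_i,\cdot).
\]

We first compute its risk. Rounding changes $\fh$ by $o(\sqrt{\delta_d})$ in norm, and the
degrees above $k$ cost $o(\delta_d)$ by~\eqref{eq:size}. With
$\beta_i=\alpha_i\ind\{i\notin\mathcal I\}$, the remaining error is
\[
  \frac{b_k^2}N\,\E\sum_{i,j}\frac{\beta_i^\top\beta_j}m\,P_k(x_i,x_j).
\]
By~\eqref{eq:W}, the diagonal terms contribute $\delta_d(\Lambda_m(1-r')+o(1))$. Given $X$,
$\beta_i$ is an odd function of the Gaussian vector $\alpha_i$, and so is centered.
Matching coordinates of $\alpha_i$ and $\alpha_j$ have correlation
$q=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$, and different coordinates are independent. In the Hermite
expansion of $\E[\beta_i^\top\beta_j\mid X]$, the terms of degree $l\ge1$ carry a factor
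$q^l$. Therefore
\[
  |\E[\beta_i^\top\beta_j\mid X]|\le|q|\sqrt{mQ_{ii}\cdot mQ_{jj}}=m|Q_{ij}|.
\]
Moreover
\[
  \E\sum_{i\ne j}|Q_{ij}|\,|P_k(x_i,x_j)|\le\frac{\sqrt n}{\sigma^2}\cdot\frac n{\sqrt N}=o(n).
\]
So the off-diagonal terms contribute $o(\delta_d)$, and
$\exc(\fh)=\delta_d(\Lambda_m(1-r')+o(1))$.

It remains to bound $\rec(\fh)$. Let $U$ consist of $\mathcal I$ and all the rounded
numbers. Each of these numbers has bounded second moment, and hence entropy $O(\log d)$.
By~\eqref{eq:ratios},
\[
  \Ent(U)\le n+C(mN_{k-1}+nm)\log d=o(nd).
\]
Fix an attack with random seed $\omega$, and put $\rho_i=\max_j|\rho(x_i,z_j)|$. Let $V$
consist of $\omega$, $U$, the points $(x_i)_{i\in\mathcal I}$, and the best index and sign
for every $i$. Then $V$ determines $\fh$, the list, and the best guess for each $x_i$.
Since $\omega$ is independent of $X$,
\[
  \MI(V;X)\le\Ent(V\mid\omega)\le d\,\E|\mathcal I|+o(nd).
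\]
Let $t_i=\E[\rho_i\mid V]$. Bounding entropy bit by bit, and using concavity of $h$ and
$h((1-t)/2)\le1-t^2/2$, we get
\[
  \Ent(X\mid V)\le d\,\E\sum_{i\notin\mathcal I}\big(1-t_i^2/2\big).
\]
The left sides of the last two displays sum to $nd$. So
$\E\sum_{i\notin\mathcal I}t_i^2=o(n)$, and therefore
$\E\sum_{i\notin\mathcal I}\rho_i=o(n)$, uniformly over attacks. As $\E|\mathcal I|=r'n$,
we conclude that $\rec(\fh)\le r'+o(1)\le r$ for large $d$.

Finally, $\E W^2\le3$ gives $\Lambda_m(1-r')\le\Lambda_m(1-r)+\sqrt{3(r-r')}$ for all $m$.
Let $r'\uparrow r$. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Draw $f^{(1)},\dots,f^{(L)}$ independently from the posterior given $(X,Y)$, and output
their average. Its conditional mean is the posterior mean $\fb$. So its excess risk is
$1/L$ times the mean posterior variance, which is at most $\E\|f\|^2\le1$.

The draws are conditionally independent, and each $(f^{(l)},X,Y)$ has the law of
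$(f,X,Y)$. As $f$ is independent of $X$,
\[
  \MI(\fh;X,Y)\le\sum_{l=1}^L\MI(f^{(l)};X,Y)=L\,\MI(f;Y\mid X).
\]
The $nm$ entries of $Y$ are the outputs of a Gaussian channel with noise variance
$\sigma^2$ and average input power at most $1$. Hence
$\MI(f;Y\mid X)\le\frac{nm}2\log_2(1+\sigma^{-2})$. \qed

\end{document}
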